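\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Risk}{\mathcal{L}_{\mathrm{NPE}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]

\title{A short proof of the guarantee for distributionally robust\\ neural posterior estimation via greedy matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributionally robust neural posterior estimation comes with a finite-sample guarantee: its worst-case loss over a Wasserstein ball bounds the population risk, and hence miscoverage and miscalibration. The existing proof imports the concentration theorem of Fournier and Guillin, which is obtained through Poissonisation, de-Poissonisation and a passage from compact to unbounded support. We give a short proof from first principles. One greedy matching on the whole space bounds the transport cost by a weighted sum of histogram errors. We estimate the mean and variance of this sum, and apply Chebyshev's inequality. The result holds under the original moment condition, with the original radius, in every dimension, and simultaneously for all posterior approximations. All constants are explicit.
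\end{abstract}

\section{Introduction}

Many scientific models can be sampled but have no usable likelihood, and simulation-based inference fits them from synthetic data \citep{cranmer}. Neural posterior estimation \citep[NPE;][]{papamakarios} does so by training a conditional density on simulated parameter--data pairs. When these pairs are few, the learned credible regions can miss the true parameter too often \citep{hermans}.

\citet{laplante} respond with DRO-NPE, which uses distributionally robust optimisation to train against the least favourable distribution in a Wasserstein ball around the simulations. Their main result, Theorem~4.1, shows that the population risk controls two measures of uncertainty-quantification error, and that the robust objective controls the population risk with high probability. The first claim is an instance of data processing. The difficulty lies in the second, where, as in \citet{esfahani}, one shows that the ball is likely to contain the true distribution.

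For this step, \citet{laplante} invoke Theorem~2 of \citet{fg}. That theorem starts from the multiscale coupling of \citet{dss}, proves exponential bounds for a Poisson number of samples in a cube, returns to a fixed sample size, and then treats unbounded support. \citet{dm} and \citet{larsson} refine or generalise the last stage while retaining the compact estimate. \citet{dfm} avoid Poissonisation by using Rosenthal's inequality with sharp dependence on the moment order, and again treat bounded and unbounded support in turn. Another line of work studies fluctuations around the mean, using bounded differences or a Bernstein-type variant \citep{weed,lei}, or the Efron--Stein inequality together with optimal transport maps \citep{dbl,dbgl}.

In this paper, we start from the observation that the DRO-NPE radius asks for no exponential estimate, although it contains a logarithm of the confidence level. One of its two terms has the size of a mean, and the other has the size of a Chebyshev deviation. It is therefore enough to dominate the transport cost by a statistic whose first two moments are easy to estimate.

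We make two contributions. First, we prove a Wasserstein deviation bound in three short steps, working directly on the unbounded space (Section~\ref{sec:conc}). Second, we deduce the full theorem of \citet{laplante}, with formulas for its constants (Section~\ref{sec:dro}). The individual tools are classical and are credited below. What we add is a shorter route, which uses no external result on transport or on empirical measures.

\section{Background}

We recall the setting of \citet{laplante}, writing $d$ for their joint dimension $d_{\mathcal Z}$ and $\|\cdot\|$ for the Euclidean norm.

\paragraph{Neural posterior estimation.}
Let $P$ be the joint law of a data--parameter pair $\z=(\x,\btheta)\in\mathcal Z=\mathcal X\times\Theta\subseteq\mathbb R^d$. It has marginal $P_{\x}$ and posterior $P_{\btheta\mid\x}$, with density $\pi(\btheta\mid\x)$. Independent draws $\z_1,\dots,\z_n\sim P$ define $P_n:=\frac1n\sum_i\delta_{\z_i}$. A conditional density $q$, with law $Q_{\btheta\mid\x}$, has risk $\Risk(q;P):=\E_{\z\sim P}[-\log q(\btheta\mid\x)]$. Thus
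\begin{equation}\label{eq:risk}
\E_{\x\sim P_{\x}}\big[\KL(P_{\btheta\mid\x}\,\|\,Q_{\btheta\mid\x})\big]=\Risk(q;P)+K(P),
\end{equation}
where, as in the source, the constant $K(P):=\E_{\z\sim P}[\log\pi(\btheta\mid\x)]$ is understood to be finite.

\paragraph{Uncertainty quantification metrics.}
Both metrics compare the two posteriors after a scalar transformation of $\btheta$.

\begin{definition}[KL-based miscoverage and miscalibration; \citealp{laplante}]\label{def:metrics}
For measurable maps $T_{\x}:\Theta\to\mathbb R$, consider
\[
\E_{\x\sim P_{\x}}\Big[\KL\big((T_{\x})_\#P_{\btheta\mid\x}\,\big\|\,(T_{\x})_\#Q_{\btheta\mid\x}\big)\Big].
\]
This is the miscoverage $\kl^\alpha_{\mathrm{cov}}(q;P)$ when $T_{\x}$ is the indicator of the highest-density region of $q(\cdot\mid\x)$ of mass $1-\alpha$. Given a summary $S:\Theta\times\mathcal X\to\mathbb R$, it is the miscalibration $\kl^S_{\mathrm{cal}}(q;P)$ when $T_{\x}(\btheta)=F^Q_{S\mid\x}(S(\btheta;\x))$, where $F^Q_{S\mid\x}$ is the CDF of $S(\cdot\,;\x)$ under $Q_{\btheta\mid\x}$.
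\end{definition}

\paragraph{Wasserstein ambiguity sets.}
For $p\ge1$, $W_p^p(\mu,\nu)$ is the infimum of $\int\|\z-\z'\|^p\,d\gamma$ over couplings $\gamma$ of $\mu$ and $\nu$. The ambiguity set $\mathcal A_p(P_n;\varepsilon)$ consists of the distributions $\tilde P$ on $\mathcal Z$ with finite $p$-th moment and $W_p(\tilde P,P_n)\le\varepsilon$.

\section{A second-moment perspective on Wasserstein concentration}\label{sec:conc}

Let $p\ge1$ and $\beta>2p$, and assume that $M_\beta:=\E_{\z\sim P}[\|\z\|^\beta]<\infty$. We use the rate
\[
r_n:=\begin{cases}
n^{-1/2}, & \text{if } d<2p,\\
n^{-1/2}\log(2+n), & \text{if } d=2p,\\
n^{-p/d}, & \text{if } d>2p.
\end{cases}
\]
To record constants, put $g:=(1-2^{-|d/2-p|})^{-1}$ if $d\ne2p$ and $g:=2$ if $d=2p$, and set
\[
J:=1+\frac{2^p\sqrt{M_\beta}}{1-2^{p-\beta/2}},\qquad c:=(4\sqrt d)^p,\qquad A:=c\,(1+g)\,J .
\]
The following bound contains all the probability that we need; its proof is in Appendix~\ref{app:conc}.

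\begin{proposition}\label{prop:conc}
For every $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
W_p^p(P_n,P)\le A\Big(r_n+\frac1{\sqrt{n\delta}}\Big).
\]
\end{proposition}

\paragraph{Idea of the proof.}
Write each point in floating-point form, with one exponent and a binary mantissa for each coordinate. Match as much of $P$ with $P_n$ as possible among points that share the exponent and about $d^{-1}\log_2n$ digits. Then drop a digit, match what is left, and continue, dropping the exponent last. After each round, the mass left in a cell $B$ is exactly $|P_n(B)-P(B)|$. The cost of the later rounds is therefore bounded by a weighted sum $D$ of these errors. Cauchy--Schwarz bounds the mean of $D$. Its variance is of order $1/n$, because the sample $\z_i$ changes $D$ by at most a constant times $(1+\|\z_i\|^p)/n$.

\paragraph{Origin of the tools.}
Our cells and the sum $D$ are, up to truncation and the choice of norm, those of \citet[Lemma~6]{fg}, who build on \citet{dss}. The Cauchy--Schwarz estimate is also theirs. Truncation at a fixed depth appears in \citet{weed} and \citet{lei}, and the tail sum \eqref{eq:tail} is a discrete form of an integral used by \citet{dm}. Matching from fine cells to coarse ones is the standard algorithm for transport on a tree \citep[see][]{backurs,chen}. A fine-to-coarse coupling based on smoothing kernels is used by \citet{zighem}, who recovers the classical rates on a ball. The variance step is the martingale argument of \citet{yurinskii}, or equivalently the inequality of \citet{efron} in the form given by \citet[Section~3.1]{blm}.

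\paragraph{Comparison with existing routes.}
The second-moment bound of \citet{dm}, with Markov's inequality, gives $W_p^p\lesssim r_n/\sqrt\delta$. This suffices for the DRO-NPE radius when $d<2p$, but not when $d\ge2p$. The shortest complete route that we can assemble from the literature combines the mean bound of \citet[Theorem~1]{fg} with the variance bound of \citet[Section~4]{dbgl}. It yields Proposition~\ref{prop:conc} up to constants, so we do not claim the inequality itself as new.

That route needs a recursive coupling of conditional laws on a cube, a second coupling between annuli, a lemma to remove the normalising constants, and a stability argument for optimal transport. \citet[Section~3]{fournier} writes out the two couplings in full. In our proof the leftover measures are never normalised, so the single identity \eqref{eq:left} does the work of the first three items. We take the variance of $D$ rather than that of the optimal cost, so the triangle inequality does the work of the fourth.

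\section{The distributionally robust guarantee for NPE}\label{sec:dro}

We now state Theorem~4.1 of \citet{laplante}, with values for its constants. The deduction from Proposition~\ref{prop:conc} is in Appendix~\ref{app:dro}.

\begin{theorem}\label{thm:main}
For every summary $S$ and conditional density $q$,
\[
\max\Big\{\kl^S_{\mathrm{cal}}(q;P),\ \sup_{\alpha\in(0,1)}\kl^\alpha_{\mathrm{cov}}(q;P)\Big\}\le\Risk(q;P)+K(P).
\]
Assume in addition that $p\ge1$ and $M_\beta<\infty$ for some $\beta>2p$. Set $C_1:=(8A)^{-2d}$ and $C_2:=2A^2\ge1$, which depend only on $p,d,\beta,M_\beta$. For $n\ge1$ and $\delta\in(0,1)$, let $\rho:=(\frac1{C_1}\log\frac{2C_2}\delta)^{1/2}$ and
\[
\varepsilon_a:=\begin{cases}
\rho^{1/p}\,n^{-1/(2p)}, & \text{if } d<2p,\\[2pt]
\big(2\rho\,n^{-1/2}\log(2+n/\rho^2)\big)^{1/p}, & \text{if } d=2p,\\[2pt]
\rho^{2/d}\,n^{-1/d}, & \text{if } d>2p,
\end{cases}
\qquad
\varepsilon_b:=\Big(\frac{2C_2}{n\delta}\Big)^{1/(2p)} .
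\]
Then, with probability at least $1-\delta$, simultaneously for all $q$ and all $\varepsilon\ge\max\{\varepsilon_a,\varepsilon_b\}$,
\[
\Risk(q;P)\le\sup_{\tilde P\in\mathcal A_p(P_n;\varepsilon)}\Risk(q;\tilde P).
\]
\end{theorem}

The event does not depend on $q$, so the bound applies to a density trained on the same simulations. The proof also shows that any radius with $\varepsilon^p\ge A(r_n+(n\delta)^{-1/2})$ is sufficient. In particular, the growth of $\rho$ as $\delta\to0$ is never used.

\section{Conclusion}

We proved the DRO-NPE guarantee from one greedy coupling and two moment estimates. The argument has two limitations. It does not recover the faster tail decay in Theorem~2 of \citet{fg}, which the guarantee does not use. Its constants are also unoptimised, and we do not propose them as a replacement for choosing the radius by validation.

\newpage
\appendix
\begin{center}\LARGE\textbf{Appendix}\end{center}

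Appendix~\ref{app:conc} proves the deviation bound, and Appendix~\ref{app:dro} derives the guarantee from it.

\section{Theory: Wasserstein concentration}\label{app:conc}

We first define the cells. Let $R(\z)$ be the smallest of $1,2,4,\dots$ that is strictly larger than $\|\z\|$. For $k\ge1$, Markov's inequality gives $P(R=2^k)\le M_\beta\,2^{-(k-1)\beta}$. Hence
\begin{equation}\label{eq:tail}
\E_P[R^p]\le\E_P[R^{2p}]^{1/2}\le\sum_{k\ge0}2^{kp}\sqrt{P(R=2^k)}\le J .
\end{equation}

Put $\bm u(\z):=\frac12(\bm1+\z/R(\z))\in(0,1)^d$, where $\bm 1=(1,\dots,1)$. For $m\ge0$, let $\B_m$ be the partition of $\mathbb R^d$ into the level sets of
\[
\z\mapsto\big(R(\z),\lfloor2^m\bm u(\z)\rfloor\big),
\]
with the floor taken coordinatewise. On a cell $B\in\B_m$ the function $R$ has a constant value $R_B$, and each value is shared by at most $2^{md}$ cells. Also let $\B_{-1}:=\{\mathbb R^d\}$. Each partition refines the previous one, and for $m\ge-1$,
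\begin{equation}\label{eq:diam}
\|\z-\z'\|^p\le c\,2^{-(m+1)p}\max\{R(\z)^p,R(\z')^p\}\qquad\text{whenever }\z,\z'\in B\in\B_m .
\end{equation}
Indeed, for $m\ge0$ we have $\|\z-\z'\|=2R_B\|\bm u(\z)-\bm u(\z')\|\le2R_B\sqrt d\,2^{-m}$, and for $m=-1$ we have $\|\z-\z'\|\le R(\z)+R(\z')$.

\begin{proof}[Proof of Proposition~\ref{prop:conc}]
Let $L\ge0$ be the integer with $2^L\le n^{1/d}<2^{L+1}$, and define
\[
D:=\sum_{m=0}^L2^{-mp}\sum_{B\in\B_m}R_B^p\,|P_n(B)-P(B)| .
\]

\textbf{Step 1: greedy matching.}
Start from $\mu=P$, $\nu=P_n$ and $\gamma=0$, and run rounds $m=L,L-1,\dots,-1$. In round $m$, for each $B\in\B_m$ with $\mu(B)\nu(B)>0$, add the measure
\[
\frac{\mu|_B\otimes\nu|_B}{\max\{\mu(B),\nu(B)\}}
\]
to $\gamma$, and subtract its two marginals from $\mu$ and $\nu$. Both measures stay non-negative, and one of them now vanishes on $B$. Since the partitions are nested, every pair matched so far lies within one cell of $\B_m$. So $\mu(B)-\nu(B)$ still equals $P(B)-P_n(B)$, and after round $m$,
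\begin{equation}\label{eq:left}
\mu(B)+\nu(B)=|P_n(B)-P(B)|\qquad\text{for all }B\in\B_m .
\end{equation}
For $m=-1$ this says that nothing is left. The final $\gamma$ is therefore a coupling of $P$ and $P_n$.

Points matched in round $L$ have the same value of $R$, so by \eqref{eq:diam} and \eqref{eq:tail} this round costs at most $c\,2^{-(L+1)p}\,\E_P[R^p]\le cJn^{-p/d}\le cJr_n$. For $0\le m\le L$, round $m-1$ draws on the measures $\mu,\nu$ left by round $m$. By \eqref{eq:diam} and \eqref{eq:left}, it costs at most
\[
c\,2^{-mp}\int R^p\,d(\mu+\nu)=c\,2^{-mp}\sum_{B\in\B_m}R_B^p\,|P_n(B)-P(B)| .
\]
Adding the rounds gives
\begin{equation}\label{eq:cost}
W_p^p(P_n,P)\le c\,(Jr_n+D).
\end{equation}

\textbf{Step 2: the mean.}
As $nP_n(B)$ is binomial, $\E|P_n(B)-P(B)|\le\sqrt{P(B)/n}$. Apply Cauchy--Schwarz to the at most $2^{md}$ cells of $\B_m$ with $R_B=2^k$, and then use \eqref{eq:tail}:
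\[
\E[D]\le\sum_{m=0}^L2^{-mp}\sum_{k\ge0}2^{kp}\sqrt{\frac{2^{md}\,P(R=2^k)}{n}}
\le\frac J{\sqrt n}\sum_{m=0}^L2^{m(d/2-p)}\le gJr_n .
\]
For the last inequality, the geometric sum is at most $g$ if $d<2p$, equals $L+1\le2\log(2+n)$ if $d=2p$, and is at most $g\,2^{L(d/2-p)}\le g\,n^{1/2-p/d}$ if $d>2p$.

\textbf{Step 3: the variance.}
Define $D_i$ like $D$, with $P_n-\frac1n\delta_{\z_i}$ in place of $P_n$, so that $D_i$ does not involve $\z_i$. Both variables are at most $2\int R^p\,d(P_n+P)$, and hence are square-integrable. Only one cell per level is affected by the change, so
\[
|D-D_i|\le\frac{R(\z_i)^p}n\sum_{m=0}^L2^{-mp}\le\frac{2R(\z_i)^p}n .
\]
Let $\E_i$ be conditional expectation given $\z_1,\dots,\z_i$, with $\E_0=\E$. The operators $\E_i-\E_{i-1}$ are mutually orthogonal projections in $L^2$, and $(\E_i-\E_{i-1})D_i=0$ by independence. Therefore
\[
\operatorname{Var}(D)=\sum_{i=1}^n\big\|(\E_i-\E_{i-1})(D-D_i)\big\|_{L^2}^2
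\le\sum_{i=1}^n\|D-D_i\|_{L^2}^2\le\frac{4J^2}n .
\]

By Chebyshev's inequality, $D\le gJr_n+2J/\sqrt{n\delta}$ with probability at least $1-\delta$. Substituting into \eqref{eq:cost} and using $2\le1+g$ completes the proof.
\end{proof}

\section{Theory: the DRO-NPE guarantee}\label{app:dro}

It remains to apply data processing, whose usual proof we include, and to compare two radii.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{The KL bounds.}
Let $\mu\ll\nu$ be probability measures with $h=d\mu/d\nu$, and let $T$ be measurable. The density of $T_\#\mu$ with respect to $T_\#\nu$, evaluated at $T$, is $\E_\nu[h\mid T]$. Jensen's inequality for $\psi(t)=t\log t$ gives
\[
\KL(T_\#\mu\,\|\,T_\#\nu)=\E_\nu\big[\psi(\E_\nu[h\mid T])\big]\le\E_\nu[\psi(h)]=\KL(\mu\,\|\,\nu).
\]
If $\mu\not\ll\nu$, then $\KL(\mu\,\|\,\nu)=\infty$ and the inequality between the divergences is trivial. Take $\mu=P_{\btheta\mid\x}$, $\nu=Q_{\btheta\mid\x}$ and either map $T_{\x}$ from Definition~\ref{def:metrics}. Averaging over $\x$ and using \eqref{eq:risk} proves the first claim.

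\textbf{The robust bound.}
The choice of $C_2$ gives $\varepsilon_b^p=2A/\sqrt{n\delta}$. Since $A\ge1$, we have $\log(2C_2/\delta)\ge\log4>1$, so the choice of $C_1$ gives $\rho\ge(8A)^d\ge1$. We claim that
\[
\varepsilon_a^p\ge\tfrac14\rho^{1/d}\,r_n\ge2Ar_n .
\]
If $d\ne2p$, this is immediate, because $\varepsilon_a^p/r_n$ equals $\rho$ or $\rho^{2p/d}$. If $d=2p$, put $\lambda:=\log(2+n/\rho^2)>\frac12$. Using $\log\sqrt\rho\le\sqrt\rho-1$, we get
\[
\log(2+n)\le\lambda+2\log\rho\le(1+4\log\rho)\,\lambda\le8\sqrt\rho\,\lambda .
\]
Thus $\varepsilon_a^p=2\rho\,n^{-1/2}\lambda\ge\frac14\sqrt\rho\,r_n$, and the claim follows because $d\ge2$.

Every $\varepsilon\ge\max\{\varepsilon_a,\varepsilon_b\}$ consequently satisfies
\[
\varepsilon^p\ge\tfrac12(\varepsilon_a^p+\varepsilon_b^p)\ge A\Big(r_n+\frac1{\sqrt{n\delta}}\Big).
\]
The distribution $P$ has a finite $p$-th moment, so on the event of Proposition~\ref{prop:conc} it belongs to $\mathcal A_p(P_n;\varepsilon)$ for all such $\varepsilon$. For every $q$, the supremum of $\Risk(q;\tilde P)$ over this set is then at least $\Risk(q;P)$.
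\end{proof}

\end{document}
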